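# The price of omitting the Armijo search: nearly optimal deterministic step sizes without function values

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The step size of a descent method can be chosen by a line search, which evaluates the objective, or from gradients alone. We study how much the second choice loses. Let $f$ be twice continuously differentiable, possibly nonconvex, with initial gap at most $\Delta$. Let $L$ be the maximum and $\bar L$ the mean, over the levels of $f$, of a bound on its Hessian. Put $T=\bar L\Delta/\varepsilon^2$ and $K=L/\bar L$. An Armijo search finds an $\varepsilon$-stationary point in $O(T\log 2K)$ evaluations, plus a logarithmic term for its first trial step. Once $\varepsilon$ is small enough, every deterministic method without function values needs $\Omega(TK)$ evaluations in the worst case. More generally, we prove nearly matching upper and lower bounds for such methods when $T\ge2^{30}$ and $\log_2K\le(\log_2T)^2/750$. For $K=T^a$ with fixed $a>0$, their optimal cost is $T\exp\big((1+o(1))\sqrt{\ln K\,\ln\ln T}\big)$. This cost is attained by step sizes that are fixed in advance and built from universal trees.

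**KEYWORDS:** unconstrained optimization; Armijo search; Lipschitz constant; evaluation complexity; universal trees

## I. INTRODUCTION

Gradient and conjugate gradient methods for minimizing $f:\mathbb R^n\to\mathbb R$ use the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots, \tag{1.1}$$

where $d_k$ is a descent direction. A safe step size $\alpha_k$ depends on the Lipschitz constant $L$ of the gradient $g=\nabla f$. With $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$, common estimates of this constant are [3]

$$\frac{\|y\|}{\|s\|},\qquad \frac{\|y\|^2}{s^Ty},\qquad \frac{s^Ty}{\|s\|^2}. \tag{1.2}$$

Shi, Chen and Zhu [1] use (1.2) to start an Armijo search [2], and they stress that one should work with the smallest constant that is effective. Their method also uses function values in a modified secant equation. This suggests two questions. How small can the effective constant be? Can it be reached by estimates such as (1.2) alone, or are function values necessary?

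For convex functions, secant estimates can replace the line search [4]. For nonconvex functions, methods that never evaluate $f$ reach $\|g\|\le\varepsilon$ in $O(\varepsilon^{-2})$ steps [5, 6]. In high dimension, order $L\Delta/\varepsilon^2$ evaluations are necessary even with function values [7], where $\Delta$ bounds $f(x_0)-\inf f$. Function values do help in one dimension, through bisection [8].

Thus a dimension-free bound in terms of $L$ alone cannot show what a line search gains by adapting to local curvature. Recent analyses of line searches let the curvature bound depend on the value of $f$ [9, 10]. We allow an arbitrary dependence, and denote the mean of the bound over the levels by $\bar L\le L$. Throughout,

$$T=\frac{\bar L\Delta}{\varepsilon^2},\qquad K=\frac L{\bar L}. \tag{1.3}$$

In this paper, we first show that an Armijo search, without knowing any constant, works at the effective constant $O(\bar L\log 2K)$. We then show that the optimal worst-case cost of deterministic methods without function values is

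$$T\,K^{1/m}\Big(\frac{\log_2T}{m}\Big)^{(m-1)/2}, \tag{1.4}$$

up to a factor $C^{m}$ with $C$ absolute. Here $m$ is the least positive integer with $K\le(m^{-1}\log_2T)^{m(m+1)/2}$, and we require $m\le(\log_2T)/30$.

For fixed $L,\bar L,\Delta$ and $\varepsilon\to0$, such methods therefore pay the full constant $L$. For $K=T^a$ they need only pay $\bar LK^{o(1)}$, but their overhead exceeds every power of $\log K$. The upper bound uses predetermined step sizes. The lower bound holds in every dimension and allows arbitrary directions, memory, restarts and higher derivatives.

Some of our tools come from elsewhere. The recursion for the step sizes is that of universal trees in the theory of parity games [11, 12], and the counting in Lemma 4.1 is adapted from the lower bound for those trees [12, 13]. Answering every query with the same derivative is the device of [8]. Lemma 3.2 is a form of F. Riesz's rising sun lemma. For convex problems, recursive step size patterns appear in [14], and function values are used to improve on them in [15]. The proofs below are self-contained.

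## II. NEW STEP SIZE RULE

We call $z(x)=f(x_0)-f(x)$ the *depth* of $x$. Let $\Delta,\varepsilon>0$ and $L\ge\bar L>0$, with $T\ge1$. We make the following assumptions.

**H 2.1** *The function $f$ is twice continuously differentiable on $\mathbb R^n$, and $z(x)\le\Delta$ for all $x$.*

**H 2.2** *There is a Borel function $\ell:[0,\infty)\to[0,L]$, vanishing on $(\Delta,\infty)$, such that*

$$\|\nabla^2f(x)\|\le\ell(z(x))\ \text{ whenever } z(x)\ge0,\qquad \int_0^\Delta\ell\le\bar L\Delta. \tag{2.1}$$

For $\bar L=L$, this is the usual curvature bound on the level set. The mean can be much smaller than the maximum. For example, let $f=\Phi\circ F$ with $\|\nabla F\|\le1$, $\|\nabla^2F\|\le1$ and $0<\Phi'\le1$. Then the mean is at most $1+\operatorname{Var}(\Phi')/\Delta$, however sharply $\Phi$ bends. No method is given the function $\ell$.

**Definition 2.1** *A method is function-free if it chooses each evaluation point from $x_0,L,\bar L,\Delta,\varepsilon$ and the derivatives of $f$ of positive order at earlier points. Let $N^*$ be the least $N$ for which some deterministic function-free method, on every problem in $\mathbb R^n$ satisfying H 2.1 and H 2.2, has a point with $\|g\|\le\varepsilon$ among its first $N$ evaluation points.*

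The first proposition shows that a step can fail only if curvature is concentrated on a short interval of depths.

**Proposition 2.1** *Suppose that H 2.1 and H 2.2 hold. Let $z(x)\ge w\ge0$, $\|d\|=1$, $-g(x)^Td\ge\sigma>0$ and $\alpha>0$. If $z(x+\alpha d)<w+\sigma\alpha/2$, then $\alpha\ge\sigma/(2L)$, and there is $r>0$ such that $M=\int_w^{w+r}\ell$ satisfies*

$$M\ge\tfrac38\sigma^2,\qquad r\le 4\alpha M/\sigma. \tag{2.2}$$

Proof. Put $\varphi(t)=z(x+td)$. The function $\varphi(t)-w-\sigma t/2$ is positive for small $t>0$ and negative at $\alpha$. Let $t_1<\alpha$ be its first positive zero. On $[0,t_1]$ we have $\varphi\ge w$, and hence $|\varphi''|\le\ell(\varphi)$. Since $\varphi'(0)\ge\sigma$ and $\varphi'(t_1)\le\sigma/2$, we get $L\alpha\ge\sigma/2$.

Define $r$ by $w+r=\max_{[0,t_1]}\varphi$. On any subinterval of $[0,t_1]$ where $\varphi$ is monotone, $\frac12\varphi'^2$ changes by at most

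$$\int\ell(\varphi)|\varphi'|\,dt\le M.$$

Applying this up to the first time at which $\varphi'=\sigma/2$ gives $M\ge\frac38\sigma^2$. If $\varphi'(t)<0$, applying it from the last zero of $\varphi'$ before $t$ gives $\varphi'(t)\ge-\sqrt{2M}$. Therefore

$$r\le\varphi(t_1)-w+\alpha\sqrt{2M}\le\alpha\Big(\frac\sigma2+\sqrt{2M}\Big)\le\Big(\frac43+\frac4{\sqrt3}\Big)\frac{\alpha M}\sigma\le\frac{4\alpha M}\sigma.\qquad\square$$

The first algorithm is the usual Armijo search, with doubling after each success.

**Algorithm A:**

*Step 0. Choose any $\alpha_0>0$. Set $x=x_0$ and $\alpha=\alpha_0$.*

*Step 1. If $\|g(x)\|\le\varepsilon$, stop. Otherwise set $d=-g(x)/\|g(x)\|$.*

*Step 2. If $f(x+\alpha d)\le f(x)-\frac12\alpha\|g(x)\|$, replace $x$ by $x+\alpha d$ and double $\alpha$. Otherwise halve $\alpha$. Return to Step 1.*

The second algorithm reads its step sizes from a fixed list. Choose positive integers $m,b_1,\dots,b_m$ with $b_1\cdots b_m\ge K$. Let $J$ be the least integer with $2^J>12mT$, and put

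$$\delta_0=\frac{\varepsilon^2}{12\bar L},\qquad\delta_i=\frac{\delta_{i-1}}{b_i},\qquad h_i=\frac{2\delta_i}\varepsilon\qquad(1\le i\le m). \tag{2.3}$$

Let $U(i,0)$ be the list of $b_i$ copies of $h_i$, and let every $U(m+1,j)$ be empty. For $1\le i\le m$ and $j\ge1$, define by concatenation

$$U(i,j)=U(i,j-1)\;U(i+1,j)\;U(i,j-1). \tag{2.4}$$

The complete list is $S=U(m,J)\,U(m-1,J)\cdots U(1,J)$.

**Proposition 2.2** *The length of $S$ is*

$$|S|=2^J\sum_{i=1}^mb_i\binom{J+i-1}{i-1}. \tag{2.5}$$

Proof. Let $2^je_k(j)$ be the number of blocks $U(i+k,0)$ in the expansion of $U(i,j)$, where $i+k\le m$. Then $e_0(j)=1$. For $k\ge1$ we have $e_k(0)=0$ and $e_k(j)=e_k(j-1)+e_{k-1}(j)$. Hence $e_k(J)=\binom{J+k-1}{k}$. Summing over $0\le k<i$ shows that $S$ contains $2^J\binom{J+i-1}{i-1}$ blocks $U(i,0)$. $\square$

**Algorithm B:**

*Step 0. Write $S=(\alpha_0,\alpha_1,\dots)$ and set $k=0$.*

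*Step 1. If $\|g_k\|\le\varepsilon$, stop.*

*Step 2. Set $x_{k+1}=x_k-\alpha_kg_k/\|g_k\|$, increase $k$ by one and return to Step 1.*

The direction enters the analysis only through Proposition 2.1. Algorithm B can therefore also use normalized conjugate gradient directions with $-g_k^Td_k\ge c\|g_k\|\|d_k\|$, if $S$ is built with $c\varepsilon$ in place of $\varepsilon$.

## III. GLOBAL CONVERGENCE OF THE ALGORITHMS

Assumptions H 2.1 and H 2.2 are in force throughout this section.

**Lemma 3.1** *Algorithm A rejects any given length $\alpha$ at most $\min\{19T,\ 1+4\Delta/(\varepsilon\alpha)\}$ times. It never rejects a length below $\varepsilon/(2L)$.*

Proof. Between two rejections of $\alpha$, a step of length $\alpha/2$ is accepted. The depths at which $\alpha$ is rejected are therefore at least $\varepsilon\alpha/4$ apart. This gives the second bound in the minimum.

At a rejection, apply Proposition 2.1 with $w=z(x)$ and $\sigma=\|g(x)\|>\varepsilon$. We get $\alpha\ge\varepsilon/(2L)$ and an interval $[w,w+r]$ with $M\ge\frac38\varepsilon^2$ and $r\le4\alpha M/\varepsilon$. This interval contains at most $1+16M/\varepsilon^2\le19M/\varepsilon^2$ of the rejection depths.

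Take the interval of the smallest rejection depth, then that of the smallest one not yet covered, and so on. These intervals are disjoint, so their values of $M$ sum to at most $\bar L\Delta$. $\square$

**Theorem 3.1** *Under H 2.1 and H 2.2, Algorithm A stops after*

$$O\big(T\log 2K+|\log(\alpha_0\bar L/\varepsilon)|\big)$$

*function and gradient evaluations, with an absolute constant.*

Proof. Put $\bar\alpha=\varepsilon/\bar L$ and $\xi=|\log_2(\alpha_0/\bar\alpha)|+\log_2(4T)$. Every trial length is $\alpha_0$ times an integer power of two. An accepted length is at most $2\Delta/\varepsilon$, so no trial length exceeds $\alpha_{\max}=\max\{\alpha_0,4T\bar\alpha\}$.

By Lemma 3.1, lengths up to $\bar\alpha$ cause at most $19T(1+\log_22K)$ rejections. Longer ones cause at most $8T+1+\xi$. The number of acceptances exceeds the number of rejections by at most $\log_2(\alpha_{\max}/\alpha_0)\le\xi$. $\square$

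We turn to Algorithm B, whose steps may increase $f$. For an interval $I$ of depths, define

$$\nu(I)=\frac3{\varepsilon^2}\int_I\ell,\qquad\omega_i(I)=4(m-i)\nu(I)+\frac{|I|}{\delta_{i-1}}. \tag{3.1}$$

The total mass of $\nu$ is at most $3T$. Call $w\ge0$ *$i$-clear* if

$$\nu[w,w+r]\le\frac r{4\delta_i}\quad\text{for all }r\ge0.$$

The $i$-clear depths form a closed set containing $[\Delta,\infty)$. An $i$-clear depth is also $(i+1)$-clear. Every depth is $m$-clear, because $\delta_m\le\varepsilon^2/(12L)$.

**Lemma 3.2** *If $v$ is the least $i$-clear depth in $[u,\infty)$, where $u\geq0$, then $v-u\le4\delta_i\,\nu[u,v]$.*

Proof. The function $\psi(w)=w/(4\delta_i)-\nu[0,w]$ is continuous and tends to infinity. A depth $w$ is $i$-clear exactly when it minimizes $\psi$ on $[w,\infty)$. Let $w$ minimize $\psi$ on $[u,\infty)$. Then $w$ is $i$-clear, so $v\le w$ and $\psi(v)\le\psi(w)\le\psi(u)$. $\square$

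**Lemma 3.3** *Let $u\le v$ be $i$-clear, with $\omega_i[u,v]\le2^j$. If Algorithm B starts the list $U(i,j)$ at depth at least $u$ and completes it, then it ends at depth at least $v$.*

Proof. We use induction on $j+m-i$.

Let $j=0$. We claim that, for each $w\in[u,v]$, a step of length $h_i$ from depth at least $w$ ends at depth at least $w+\delta_i$. Otherwise Proposition 2.1, with $\sigma=\varepsilon$, gives an $r$ for which $\mu=\nu[w,w+r]$ satisfies $\mu\ge9/8$ and $r\le\frac83\delta_i\mu$. On the other hand,

$$\mu\le\frac14+\frac r{4\delta_i}.$$

For $i<m$, this holds because $\nu[u,v]\le1/4$ and $v$ is $i$-clear. For $i=m$, it holds because $w$ is $m$-clear. Hence $\mu\le\frac14+\frac23\mu$, which contradicts $\mu\ge9/8$.

After $k$ steps, the depth is thus at least $\min\{v,u+k\delta_i\}$. Since $v-u\le\delta_{i-1}=b_i\delta_i$, the case $j=0$ follows.

Let $j\ge1$. Choose $c\in[u,v]$ that divides $\omega_i[u,v]$ equally. Let $u'$ be the largest $i$-clear depth in $[u,c]$, and $v'$ the smallest in $[c,v]$. Then $\omega_i[u,u']$ and $\omega_i[v',v]$ are at most $2^{j-1}$. By induction, the first list in (2.4) reaches depth at least $u'$, and the third leads from depth at least $v'$ to depth at least $v$.

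If $i=m$, then $u'=v'$ and the middle list is empty. Suppose that $i<m$. Lemma 3.2, applied at points decreasing to $u'$ when $u'<v'$, gives $v'-u'\le4\delta_i\nu[u',v']$. Therefore

$$\omega_{i+1}[u',v']\le4(m-i)\nu[u',v']\le2^j.$$

Both endpoints are $(i+1)$-clear. By induction, the middle list leads from depth at least $u'$ to depth at least $v'$. $\square$

**Theorem 3.2** *Under H 2.1 and H 2.2, Algorithm B stops within $|S|$ gradient evaluations. Consequently*

$$N^*\le24mT\sum_{i=1}^mb_i\binom{J+i-1}{i-1}. \tag{3.2}$$

Proof. Suppose that all steps of $S$ are taken. Let $a_i$ be the least $i$-clear depth, so that $0=a_m\le\dots\le a_1\le\Delta$. Lemma 3.2 gives $a_i\le12T\delta_i$, and we have $\Delta=12T\delta_0$. It follows that

$$\omega_i[a_i,a_{i-1}]\le12mT\quad(2\le i\le m),\qquad\omega_1[a_1,\Delta]\le12mT.$$

Since $12mT<2^J$, there is $a_0>\Delta$ with $\omega_1[a_1,a_0]\le2^J$. Applying Lemma 3.3 for $i=m,\dots,1$ shows that the final depth is at least $a_0$, contrary to H 2.1. Now use (2.5) and $2^J\le24mT$. $\square$

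## IV. LOWER BOUND AND COMPARISON OF THE METHODS

In this section, we construct a test problem for each deterministic function-free method. Let $m,q_1,\dots,q_m$ be positive integers. Put $Q_j=q_jq_{j+1}\cdots q_m$ and $Q_{m+1}=1$, and suppose that

$$\prod_{j=1}^m(2Q_j)\le6K,\qquad16^{\,q_1+\dots+q_m}\le\frac T{6400m}. \tag{4.1}$$

Define

$$N=\Big\lfloor\frac{TQ_1}{6400m}\Big\rfloor,\qquad\eta_0=\frac{400m\varepsilon^2}{\bar L}=\frac{400m\Delta}T,\qquad\eta_j=\frac{\eta_{j-1}}{2Q_j}. \tag{4.2}$$

Fix a unit vector $e$ and put $t(x)=2\varepsilon\,e^T(x-x_0)$. Answer the first $N$ queries of the method with the derivatives of the linear function $-t(x)$. We call $t$ the *time*. The nonnegative query times, together with $0$, divide an interval $[0,\bar t\,]$ into at most $N$ open *gaps*.

The *class* of a gap is the least $j\in\{1,\dots,m\}$ for which its length is at least $4\eta_j$. If there is no such $j$, its class is $m+1$. Let $F_j$ be the union of the gaps of class greater than $j$. For $1\le j\le m$ and $t\geq0$, put

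$$W_j(t)=\max_{0\le u\le t}\big(|[u,t]\cap F_j|-|[u,t]\setminus F_j|\big),\qquad G_j=\{t:W_j(t)>0\}.$$

The function $W_j$ has slope $1$ on $F_j$. Off $F_j$, it has slope $-1$ as long as it is positive. Hence $G_j$ is a finite union of open intervals, and

$$|G_j|=2|F_j|\le8N\eta_j,\qquad G_m\subset\dots\subset G_1\subset G_0:=(0,\infty). \tag{4.3}$$

We now give a weight $A_j(C)$ to each component $C$ of $G_j$, and write $A_j$ for the sum of these weights. Start with $A_m(C)=|C|$ and $p_{m+1}=4\eta_m$. For $j=m,\dots,1$, proceed as follows.

1. Among the numbers $\tau=2^kp_{j+1}$ with $0\le k<4q_j$, let $\tau_j$ minimize $\tau\cdot\#\{C:A_j(C)\ge\tau\}$. Put $p_j=2Q_j\tau_j$.
2. Call a component $C$ of $G_j$ *active* if $A_j(C)\ge\tau_j$.
3. For each component $C'$ of $G_{j-1}$, sum over the active components of $G_j$ inside it:

$$A_{j-1}(C')=\sum_{C\subset C',\ C\text{ active}}(p_j+|C|). \tag{4.4}$$

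**Lemma 4.1** *We have $\tau_j\ge4\eta_j$ for all $j$, $\ p_1\le\Delta/8$ and $A_0\le\Delta/2$.*

Proof. The ratio $p_j/\eta_{j-1}=\tau_j/\eta_j$ lies between $p_{j+1}/\eta_j$ and $2^{4q_j-1}p_{j+1}/\eta_j$. Since $p_{m+1}/\eta_m=4$, we get $\tau_j\ge4\eta_j$ and

$$p_1\le2\cdot16^{\,q_1+\dots+q_m}\eta_0\le\Delta/8.$$

For each component $C$, the candidates $\tau\le A_j(C)$ sum to at most $2A_j(C)$. Averaging over the $4q_j$ candidates gives

$$\tau_j\cdot\#\{\text{active components of }G_j\}\le\frac{A_j}{2q_j}.$$

By (4.3) and (4.4), $A_{j-1}\le Q_{j+1}A_j+8N\eta_j$.

We claim that $A_j\le8N\eta_j/Q_{j+1}$. This holds for $j=m$. If it holds for $j$, then $A_{j-1}\le16N\eta_j=8N\eta_{j-1}/Q_j$. Thus $A_0\le8N\eta_0/Q_1\le\Delta/2$. $\square$

The curvature will be placed on nested intervals of depths, called *layers*. The only $0$-layer is $[0,\infty)$. Divide each $(j-1)$-layer, starting at its left end, into half-open periods of length $p_j$. The initial part $[a,a+\tau_j)$ of each period is a $j$-layer. This is possible because $\tau_{j-1}$ is a multiple of $p_j$ for $j\ge2$.

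Define a continuous path $Y$ on $[0,\bar t\,]$, with $Y(0)=0$, by the following rules. All motion has unit speed.

- In a gap of class $j\le m$ that starts with $Y$ in a $j$-layer, $Y$ decreases until it reaches the left end of that layer, and then rests.
- In any other gap of class $j\le m$, $Y$ increases until it reaches the left end of a $j$-layer, and then rests.
- In a gap of class $m+1$, $Y$ increases.

Each rule applies only until the gap ends.

**Lemma 4.2** *The path satisfies $Y\le5\Delta/8$.*

Proof. A *$j$-crossing* is a time interval $(u,v]$ such that, for some $j$-layer $[a,a+\tau_j)$, we have $Y(u)=a$, $Y(v)=a+\tau_j$ and $a<Y<a+\tau_j$ on $(u,v)$.

During a $j$-crossing, $Y$ is inside an $i$-layer for every $i\le j$. It therefore decreases in all gaps of class at most $j$. It follows that

$$0<Y(t)-a\le W_j(t)\qquad(u<t\le v),$$

so the crossing lies in one component of $G_j$.

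We show by downward induction on $j$ that this component is active. For $j=m$, this holds because a crossing lasts at least $\tau_m$. Suppose that it holds for $j$.

Consider a time interval $(u,v]$ in which $Y$ goes from the left end of a $(j-1)$-layer to the end of its $k$-th period. The first visits after $u$ to the right ends of the first $k$ of its $j$-layers each complete a $j$-crossing. These $k$ times lie in active components of $G_j$, and they are at least $p_j$ apart. A component $C$ contains at most $1+|C|/p_j$ of them. Therefore

$$kp_j\le\sum_{C\text{ active},\ C\cap(u,v]\ne\emptyset}(p_j+|C|). \tag{4.5}$$

If $j\ge2$ and $(u,v]$ is a $(j-1)$-crossing in a component $C'$ of $G_{j-1}$, then every $C$ in (4.5) lies in $C'$. Taking $kp_j=\tau_{j-1}$ gives $\tau_{j-1}\le A_{j-1}(C')$. This completes the induction.

Finally, (4.5) with $j=1$ and $u=0$ gives $Y\le A_0+p_1\le5\Delta/8$. $\square$

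**Lemma 4.3** *There is a $C^\infty$ function $f$ satisfying H 2.1 and H 2.2 which, near each of the $N$ query points, differs from $-t(x)$ by a constant.*

Proof. We build a smooth function $Z:\mathbb R\to\mathbb R$ that agrees with $Y$ at the ends of the gaps. Put $Z(t)=t$ for $t\le0$. Put $Z=Y$ on every gap where $Y$ increases throughout.

Consider any other gap, of length $h$ and class $j\le m$, and put $\eta=\eta_j\le h/4$. Let $Y_-$ and $Y_+$ be the values of $Y$ at its ends. Then $Y_+$ lies in a $j$-layer $I$, and $-h\le Y_+-Y_-<h$. Moreover, either $Y_-\in I$ or $Y_-<Y_+$.

Join these values by three linear pieces. The first and last have slope $1$, and the last has duration $\eta$.

- If $Y_+-Y_->2\eta$, the first piece ends at height $Y_+-\eta$, and the middle piece is horizontal.
- Otherwise the first piece has duration $\eta$. The middle piece then has slope $(Y_+-Y_--2\eta)/(h-2\eta)\in[-3,0]$.

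In both cases, the two corners are at least $\eta$ in time from the ends of the gap, and their heights are within $\eta$ of $I$.

Extend the outer pieces linearly. Convolve with a smooth even probability density that is supported in $[-\eta/2,\eta/2]$ and bounded by $2/\eta$, and let $Z$ be the result on the gap. Near the ends of the gap, nothing changes. Each of the two jumps in slope is at most $4$, and all slopes have modulus at most $3$. Hence

$$|Z''|\le\frac{16}{\eta_j},\qquad Z''(t)\ne0\ \Longrightarrow\ \operatorname{dist}(Z(t),I)\le4\eta_j. \tag{4.6}$$

After $\bar t$, continue with slope $1$ up to the first left end of a $1$-layer that is at least $Y(\bar t)+\eta_1$, and then stay constant. Smooth this corner in the same way, with $\eta=\eta_1$. By Lemmas 4.1 and 4.2,

$$Z\le5\Delta/8+\eta_1+p_1<\Delta.$$

Set $f(x)=-Z(t(x))$. Then H 2.1 holds, and $\|\nabla^2f(x)\|=4\varepsilon^2|Z''(t(x))|$.

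For $w\in[0,\Delta]$, let $\ell(w)$ be the largest value $64\varepsilon^2/\eta_j$ such that $w$ is within $4\eta_j$ of a $j$-layer. Put $\ell(w)=0$ if there is no such $j$, or if $w>\Delta$. By (4.6), the Hessian bound in (2.1) holds. By (4.1),

$$\ell\le\frac{64\varepsilon^2}{\eta_m}\le\frac{64\cdot6K\bar L}{400m}\le L.$$

Every layer that contributes to $\ell$ lies in the first $\lfloor2\Delta/p_1\rfloor$ periods of length $p_1$. The $j$-layers occupy the fraction $\eta_j/\eta_0$ of each such period. Since $\tau_j\ge4\eta_j$, passing to their $4\eta_j$-neighborhoods at most triples their total length. Thus

$$\int_0^\Delta\ell\le\sum_{j=1}^m\frac{64\varepsilon^2}{\eta_j}\cdot\frac{6\Delta\eta_j}{\eta_0}=\frac{384m\varepsilon^2\Delta}{\eta_0}\le\bar L\Delta.$$

This proves H 2.2. Finally, $Z'=1$ near every query time. $\square$

**Theorem 4.1** *If (4.1) holds, then $N^*>Tq_1\cdots q_m/(6400m)$ in every dimension $n\ge1$.*

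Proof. On the function of Lemma 4.3, the method receives exactly the answers used in the construction. Being deterministic, it visits the same $N$ points. The gradient norm is $2\varepsilon$ at each of them. $\square$

We now combine the two bounds.

**Theorem 4.2** *Put $\lambda=\log_2T$. Suppose that the least positive integer $m$ with $K\le(\lambda/m)^{m(m+1)/2}$ exists and satisfies $m\le\lambda/30$. This holds whenever $\lambda\ge30$ and $\log_2K\le\lambda^2/750$. Put*

$$\Psi=K^{1/m}(\lambda/m)^{(m-1)/2}.$$

*Then, in every dimension, the optimal cost of deterministic function-free methods under H 2.1 and H 2.2 satisfies*

$$\frac{T\Psi}{6400\,m\,15^m}\le N^*\le48\,m\,e^{2m}\,T\Psi. \tag{4.7}$$

*The upper bound is attained by Algorithm B.*

Proof. For the sufficient condition, take $m_0=\lfloor\lambda/30\rfloor$. Then

$$\tfrac12m_0(m_0+1)\log_2(\lambda/m_0)\ge\frac{\lambda^2\log_230}{3600}\ge\frac{\lambda^2}{750}.$$

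Put $q=\lambda/m\ge30$ and $\rho=K^{1/m}q^{-(m-1)/2}$. The definition of $m$ gives $1\le\rho\le q$. Moreover,

$$K=\rho^mq^{m(m-1)/2},\qquad\Psi=\rho q^{m-1}.$$

For the upper bound, take $b_i=\lceil\rho q^{m-i}\rceil\le2\rho q^{m-i}$. The product of these integers is at least $K$. Since $J+m\le\lambda+6m\le2\lambda$,

$$\binom{J+i-1}{i-1}\le q^{i-1}\frac{(2m)^{i-1}}{(i-1)!}.$$

The sum in (3.2) is therefore at most $2\Psi e^{2m}$.

For the lower bound, take $q_j=\lfloor q/10\rfloor$ for $j<m$, and $q_m=\lceil\rho/10\rceil\le\rho$. Then

$$\prod_{j=1}^m(2Q_j)=2^m\prod_{j=1}^mq_j^{\,j}\le2^m10^{-m(m-1)/2}K\le2K,$$

and

$$4\sum_{j=1}^mq_j+\log_2(6400m)\le0.4\lambda+17m\le\lambda.$$

Thus (4.1) holds. Since $q_1\cdots q_m\ge15^{-m}\Psi$, Theorem 4.1 completes the proof. $\square$

Table 1 lists some consequences for large $T$. In its last column, $\alpha_0$ may differ from $\varepsilon/\bar L$ by any factor up to $2^T$.

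Table 1:

| Range of $K$ | Optimal deterministic cost without function values | Algorithm A |
|---|---|---|
| $K\le\lambda$ | $\Theta(TK)=\Theta(L\Delta/\varepsilon^2)$ | $O(T\log2K)$ |
| $\lambda<K\le(\lambda/2)^3$ | $\Theta(T\sqrt{K\log T})$ | $O(T\log\log T)$ |
| $(\lambda/2)^3<K\le(\lambda/3)^6$ | $\Theta(TK^{1/3}\log T)$ | $O(T\log\log T)$ |
| $K=T^a$, with fixed $a>0$ | $T\exp\big((1+o(1))\sqrt{\ln K\,\ln\ln T}\big)$ | $O(T\log T)$ |
| $K=(\lambda/m_0)^{m_0(m_0+1)/2}$, with $m_0=\lfloor\lambda/30\rfloor$ | at least $T^{1.03}$ | $O(T\log^2T)$ |

The first three rows are the cases $m=1,2,3$ of (4.7).

In the fourth row, $m=\lambda^{1/2+o(1)}$, so $\ln q\sim\frac12\ln\ln T$ and $m^2\ln q\sim2\ln K$. Hence $\ln\Psi\sim m\ln q\sim\sqrt{\ln K\,\ln\ln T}$. The other factors in (4.7) contribute only $O(m)=o(\ln\Psi)$ to the exponent.

In the last row, $m=m_0$, because $m(m+1)\ln(\lambda/m)$ increases for $m\le\lambda/30$. Then $\Psi=q^m\ge30^m$, and (4.7) gives $N^*\ge T2^m/(6400m)$.

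## V. CONCLUSION

Under H 2.1 and H 2.2, an Armijo search works at the mean Lipschitz constant, up to a logarithmic factor. No deterministic rule based on derivatives alone matches this guarantee, and at sufficiently high accuracy every such rule pays the maximum constant in the worst case. In the range of Theorem 4.2, secant estimates and all other derivative information improve on the fixed list (2.4) by at most a factor $C^m$.

These are worst-case statements about nonconvex problems. They do not determine the cost of randomized function-free methods, the exact dependence on $m$ in (4.7), or the optimal cost for $K$ beyond the stated range.
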